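\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\inv}{^{-1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cond}{\stackrel{\mathcal{D}}{\to}}
\newcommand{\conp}{\stackrel{\mathbb{P}}{\to}}
\newcommand{\OP}{O_{\mathbb{P}}}
\newcommand{\oP}{o_{\mathbb{P}}}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}\newcommand{\tR}{\tilde{\mathbf{R}}}
\newcommand{\bT}{\mathbf{T}}\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}\newcommand{\bW}{\mathbf{W}}
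\newcommand{\bX}{\mathbf{X}}\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bS}{\mathbf{\Sigma}}\newcommand{\hS}{\hat{\mathbf{\Sigma}}}
\newcommand{\bGa}{\mathbf{\Gamma}}
\newcommand{\bb}{\mathbf{b}}\newcommand{\bg}{\mathbf{g}}
\newcommand{\bs}{\mathbf{s}}\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\title{Fluctuations of the entries of a large sample precision matrix in the stable domain of attraction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\bX_n$ be a $p\times n$ matrix whose i.i.d.\ entries have a continuous distribution in the domain of attraction of an $\alpha$-stable law, $0<\alpha<2$ (centered if $\alpha>1$, symmetric if $\alpha=1$), and let $\hS=(1/n)\bS^{1/2}\bX_n\bX_n^\top\bS^{1/2}$. For diagonal $\bS$, we find the asymptotic joint law of finitely many entries of the sample precision matrix $\hS\inv$ for every sequence of dimensions $p\le n$, including $p=n$. Up to an explicit factor, it is an inverse Wishart law whose rows and columns are rescaled by means of independent positive stable variables. For symmetrically distributed entries, the result extends to every positive definite $\bS$. As a consequence, for fixed $n-p$ and every $\alpha\in(0,2)$, the normalized smallest singular values of $\bX_n$ have the same limit as for Gaussian data. The proof rests on a description of the kernel of the data matrix, obtained from resolvent estimates that reach the scale of individual singular values.
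\end{abstract}

\section{Introduction}

The inverse of the sample covariance matrix enters portfolio weights, partial correlations and the standard errors of least squares estimators. In finance and insurance, it is often computed from data that are both high-dimensional and heavy-tailed. For light tails, the spectrum of a large sample covariance matrix $\hS$ is well understood, from the limiting distribution of \cite{mp} to the central limit theorem of \cite{bs}. If the variance is infinite, new limits appear. Following the predictions of \cite{cb}, they were established by \cite{bag}, \cite{bdg} and \cite{bcc}. Eigenvectors were studied by \cite{bg13,bg17}, and \cite{dhy} recently investigated the self-normalized quadratic forms that arise for sample correlation matrices. In contrast to the light-tailed case, the diagonal entries of the resolvent remain random in the limit.

Less is known about the entries of the precision matrix $\hS\inv$. For normal data they are described by the inverse Wishart distribution \citep{muirhead}. \cite{dd22} proved a central limit theorem for the diagonal entries under a finite fourth moment, for a diagonal population matrix $\bS$ and $p/n\to y\in[0,1)$. Results on differences of linear spectral statistics give related statements, for $\bS=\bI$ under moments of all orders \citep{ce} and for non-diagonal $\bS$ under five moments \citep{dd23}. These works need at least four moments and keep $p/n$ away from one.

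In this paper we consider data with regularly varying tails of index $\alpha\in(0,2)$, under condition (A) below, and impose no restriction on $p\le n$. We show that the entries of $\hS\inv$ behave, up to an explicit factor, as if the data were \emph{Gaussian} with the random covariance matrix
\[
\bS^{1/2}\diag(S_1,\dots,S_p)\bS^{1/2},
\]
where the $S_i$ are independent positive $(\alpha/2)$-stable variables. We prove this for diagonal $\bS$, and for arbitrary $\bS$ if the entries are symmetrically distributed. As in \cite{dd22}, a diagonal entry is written as the reciprocal of a quadratic form in one row of the data matrix, whose matrix is the projection onto the kernel of the other rows. For heavy tails, even the size of this form depends on how the kernel is spread over the coordinates. The main task is therefore to describe the kernel, including the case where it is a single line.

That case belongs to the local theory of heavy-tailed matrices, where the closest results are the following. For symmetric L\'evy matrices, \cite{aly} proved universality of local eigenvalue statistics. \cite{alm} showed that an entry of an eigenvector at the center of the spectrum is asymptotically normal with an inverse stable variance. For square non-symmetric matrices, \cite{louvaris} proved that the least singular value has the limit found by \cite{edelman} for Gaussian entries, which \cite{tv} had extended to entries with sufficiently many moments. The three papers on L\'evy matrices assume that each entry is symmetric and is the sum of an exactly stable variable and a variable of finite variance. At the origin of the spectrum, they also exclude a countable set of indices $\alpha$. Our results give the limit of the smallest singular values for every $\alpha\in(0,2)$ and every fixed $n-p$. They allow slowly varying corrections to the tail and, if $\alpha\ne1$, skewed distributions. The proof does not use the local laws of these papers or Dyson Brownian motion.

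Section \ref{sec2} contains the main results, which are proved in Sections \ref{sec3} and \ref{sec4}. Section \ref{sec5} mentions some open questions. The Appendix derives the distribution of a kernel vector of a non-centered Gaussian matrix.

\section{Limit laws for entries of the empirical precision matrix}\label{sec2}

Let $\bX_n=(x_{ij})\in\R^{p\times n}$, $p=p_n\le n$, consist of independent copies of a random variable $x$. Its law does not depend on $n$ and satisfies the following condition.
\begin{itemize}
\item[(A)] The law of $x$ has no atoms. The tail $\PR(|x|>t)$ is regularly varying with index $-\alpha$ for some $\alpha\in(0,2)$, and $\PR(x>t)/\PR(|x|>t)$ converges as $t\to\infty$. If $\alpha>1$, then $\E x=0$. If $\alpha=1$, then $x$ is symmetric.
\end{itemize}
For a nonrandom positive definite matrix $\bS=\bS_n$, the matrix
\[
\hS=\frac1n\bS^{1/2}\bX_n\bX_n^\top\bS^{1/2}
\]
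is almost surely invertible. Put $\beta=\alpha/2$, and let $S,S_1,S_2,\dots$ be i.i.d.\ positive variables with $\E e^{-tS}=\exp(-t^\beta)$. Their negative moments are $\E S^{-s}=\Gamma(1+s/\beta)/\Gamma(1+s)$, $s>0$. The letter $N$ denotes a standard normal variable independent of everything else. We define $a_n>0$ by
\[
n\,\E\big[1-\exp(-x^2/a_n^2)\big]=1 .
\]
Then $n\PR(|x|>a_n)\to1/\Gamma(1-\beta)$ and $a_n=n^{1/\alpha+o(1)}$.

For $y\in[0,1]$, let $\theta\in[0,1]$ be the unique solution of $\E[\theta S/(1-\theta+\theta S)]=y$, and set
\begin{equation}\label{zeta}
\zeta_y=\frac{(1-\theta+\theta S)\inv}{\E(1-\theta+\theta S)\inv},\qquad \rho(y)=\big(\E\zeta_y^\beta\big)^{1/\beta}\in(0,1].
\end{equation}
The law of $\zeta_y$ and the number $\rho(y)$ depend continuously on $y\in[0,1]$, and
\[
\rho(0)=1,\qquad \rho(1)=\frac{\E S\inv}{\kappa^2},\qquad\text{where}\quad \kappa=\Gamma\Big(1+\frac2\alpha\Big)\Gamma\Big(1+\frac\alpha2\Big)^{1/\alpha}.
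\]
For fixed $k$ and indices $1\le q_1<\dots<q_k\le p$, which may depend on $n$, we study
\[
\bT_n=\frac{\rho(p/n)\,(n-p+1)\,a_n^2}{n^2}
\left(\frac{(\hS\inv)_{q_aq_b}}{\sqrt{(\bS\inv)_{q_aq_a}(\bS\inv)_{q_bq_b}}}\right)_{a,b=1}^k .
\]
We write $\xi_n\simeq\xi_n'$ if both sequences are tight and $\E f(\xi_n)-\E f(\xi_n')\to0$ for all bounded continuous $f$. Finally, $\mathcal W_k(r)$ is the $k\times k$ Wishart law with $r$ degrees of freedom and identity scale, and $\bD_k=\diag(S_1,\dots,S_k)$.

\begin{theorem}[Entries of the sample precision matrix]\label{thm1}
Assume {\rm(A)}, and let $\bS$ be diagonal. For every sequence $k\le p_n\le n$,
\[
\bT_n\simeq(n-p+1)\,\bD_k^{-1/2}\bW_k\inv\bD_k^{-1/2},
\]
where $\bW_k\sim\mathcal W_k(n-p+k)$ is independent of $\bD_k$. In particular, $\bT_n\cond\bD_k\inv$ if $n-p\to\infty$. If $n-p=m$ is fixed, each diagonal entry of $\bT_n$ converges in distribution to $(m+1)/(S\chi^2_{m+1})$, with independent factors.
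\end{theorem}

Theorem \ref{thm1} is deduced from the following description of the kernel of $\bX_n$. The numbers $1-\bP_{jj}$ in part (a) are the leverage scores of the $n$ observations.

\begin{theorem}[The kernel of the data matrix]\label{thm2}
Assume {\rm(A)}. Let $m=n-p\ge1$, and let $\bP$ be the orthogonal projection onto $\ker\bX_n$.
\begin{itemize}
\item[\rm(a)] If $m\to\infty$ and $p/n\to y\in[0,1]$, the empirical distribution of $(n\bP_{jj}/m)_{j\le n}$ converges weakly in probability to the law of $\zeta_y$.
\item[\rm(b)] If $m$ is fixed and $\bv$ is a uniformly distributed unit vector in $\ker\bX_n$, the empirical distribution of $(\sqrt n\,v_j)_{j\le n}$ converges weakly in probability to the law of $\sqrt{\zeta_1}\,N$.
\end{itemize}
\end{theorem}

Let us outline the argument. We consider the regularized inverses of $\bX_n\bX_n^\top$ and $\bX_n^\top\bX_n$ together. By the Schur complement formula, their diagonals cannot both be small, and a lower bound for one gives moment bounds for the other. Since their traces differ by a known constant, both are under control, down to the scale of individual singular values. This leads to (a). For (b), we follow the general pattern of the three-step strategy \citep{ey}, adapted to heavy tails by \cite{aly}: part of the variance of the small entries is exchanged for Gaussian noise. Our estimates allow this part to be so small that a Taylor expansion justifies the exchange. For the modified matrix, the kernel vector has an explicit density.

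\begin{remark}\leavevmode
\begin{enumerate}
\item Under four moments and for $y<1$, the relative fluctuations of a diagonal entry are of order $n^{-1/2}$ \citep{dd22}. Here they are of order one. Asymptotic independence of the diagonal entries persists whenever $n-p\to\infty$, however slowly.
\item For $0<y<1$, the variable $\zeta_y$ is what the fixed point equations of \cite{bdg} suggest when the spectral parameter tends to zero. The main content of the two theorems is their validity up to the square case. Theorem \ref{thm2}(b) is a heavy-tailed counterpart of the result of \cite{nv} on the normal vector of a random hyperplane. The same type of limit appears in \cite{alm}.
\item For standard Cauchy entries, $S$ has the law of $1/(2N^2)$, $a_n\sim2n/\sqrt\pi$ and $\rho(1)=2/\pi$. If $p=n$ and $\bS=\bI$, then $(\hS\inv)_{qq}\cond(\pi x/2)^2$ without any normalization.
\end{enumerate}
\end{remark}

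The stable factors average out in the largest eigenvalues of the precision matrix. Combining Theorem \ref{thm1} with the sampling argument of \cite{tv} gives the following statement.

\begin{corollary}\label{cor}
Assume {\rm(A)}, and let $n-p=m\ge0$ and $l\ge1$ be fixed. Let $s_1\le s_2\le\dots\le s_p$ be the singular values of $\bX_n$, and let $s_1^{G}\le\dots\le s_p^{G}$ be those of a standard Gaussian $p\times n$ matrix. Then $(\kappa n s_i/a_n)_{i\le l}$ has the same limit law as $(\sqrt n\,s_i^{G})_{i\le l}$. In particular, for $p=n$,
\[
\PR\big(\kappa n s_1/a_n\le t\big)\to1-e^{-t-t^2/2},\qquad t\ge0 .
\]
\end{corollary}

Our last result removes the assumption that $\bS$ is diagonal. Let $\bU\in\R^{p\times k}$ be the matrix whose $a$th column is the $q_a$th column of $\bS^{-1/2}$, normalized to unit length.

\begin{theorem}\label{thm3}
Assume {\rm(A)}, and let $x$ be symmetric. For all positive definite $\bS=\bS_n$ and every sequence $k\le p_n\le n$,
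\[
\bT_n\simeq(n-p+1)\,\bU^\top\bD_p^{-1/2}\bW\inv\bD_p^{-1/2}\bU,
\]
where $\bW\sim\mathcal W_p(n)$ is independent of $\bD_p$. For $k=1$, the right-hand side has the law of $(n-p+1)(\chi^2_{n-p+1})\inv\sum_{i=1}^p\bU_{i1}^2/S_i$, with independent factors.
\end{theorem}

\begin{remark}\label{rem2}
No bound on the eigenvalues of $\bS$ is needed. If, in addition, $n-p\to\infty$ and $\max_{i,a}|\bU_{ia}|\to0$, the law of large numbers gives $\bT_n-\E[S\inv]\,\bU^\top\bU\conp0$. The sample partial correlations are then consistent for those of $\bS$, even if the data have no mean.
\end{remark}

\section{Proofs of Theorems \ref{thm1} and \ref{thm2}}\label{sec3}

We first fix some notation. Let $\bY=\bX_n/a_n$, with rows $\bb_1,\dots,\bb_p$, and put
\[
m=n-p,\qquad\bG=(\bY\bY^\top)\inv,\qquad \bM=\rho(p/n)\,\frac{m+1}{n}\,\bG .
\]
Thus $\bT_n=\bU^\top\bM\bU$. A subscript $[k]$ indicates the leading $k\times k$ block of a matrix. For $\eta>0$, let
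\[
\bR=\bR(\eta)=\eta(\bY\bY^\top+\eta^2\bI)\inv,\qquad \tR=\tR(\eta)=\eta(\bY^\top\bY+\eta^2\bI)\inv .
\]
Both matrices have norm at most $1/\eta$, and $\eta\bR$ and $\eta\tR$ are nondecreasing in $\eta$ in the Loewner order. Moreover,
\begin{equation}\label{trace}
\tr\tR=\tr\bR+m/\eta .
\end{equation}
Let $\bB$ consist of the rows with indices in a set $I$, and let a superscript $(I)$ indicate that these rows are removed. The Schur complement formula and the bound $\operatorname{rank}(\tR^{(I)}-\tR)\le|I|$ give
\begin{equation}\label{schur}
(\bR_{II})\inv=\eta\bI+\bB\tR^{(I)}\bB^\top,\qquad \tR^{(I)}\succeq\tR,\qquad\tr(\tR^{(I)}-\tR)\le|I|/\eta .
\end{equation}
The same holds for columns, with $\bR$ and $\tR$ interchanged.

We will have to modify the law of the entries slightly. Put
\[
\tau=n^{-2}\log^2n,
\]
and call a law with characteristic function $\phi$ \emph{admissible} if
\begin{equation}\label{adm}
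|\phi(s)-\E e^{\mathrm{i}sx/a_n}|\le\tau s^2\qquad\text{for all }s\in\R .
\end{equation}
The lemmas used below are proved in Section \ref{aux}, for matrices with i.i.d.\ entries from any admissible law. Positive constants $c,C$ may change from line to line, and $n$ is always sufficiently large. An event has \emph{overwhelming probability} if its complement has probability $O(n^{-D})$ for every $D$.

\begin{proof}[Proof of Theorem \ref{thm1}, given Theorem \ref{thm2}]
Since $\bS$ is diagonal and the rows are exchangeable, we may take $\bT_n=\bM_{[k]}$. Passing to subsequences, we assume that $p/n\to y$ and that $r=m+k$ either is constant or tends to infinity. Let $\bB$ consist of the first $k$ rows of $\bY$, and let $\bP$ project onto the kernel of the remaining rows. Then $\bP$ has rank $r$, it is independent of $\bB$, and
\begin{equation}\label{block}
(\bG_{[k]})\inv=\bB\bP\bB^\top .
\end{equation}

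Suppose that $r\to\infty$. The matrix $\bQ=n\bP/r$ has trace $n$ and norm $o(n)$. By Theorem \ref{thm2}(a) and $\beta<1$, we have $n\inv\sum_j\bQ_{jj}^\beta\conp\rho(y)^\beta$. Lemma \ref{lemQ}(d) gives $\bB\bQ\bB^\top\cond\rho(y)\bD_k$. Since $\bW_k/r\conp\bI$, the assertion follows from \eqref{block}.

Now let $r$ be constant. Write $\bP=\bV\bV^\top$, where the columns of $\bV$ form a uniformly distributed orthonormal basis of the kernel. For $\bs\in\R^r\setminus\{0\}$, the vector $\bV\bs/|\bs|$ is a uniform unit vector in the kernel. Theorem \ref{thm2}(b), Lemma \ref{lemQ}(a) and \eqref{psi} yield
\[
\E\big[e^{\mathrm i\sqrt n\,\bb_1^\top\bV\bs}\,\big|\,\bV\big]\conp\exp\big(-\E\psi(|\bs|\sqrt{\zeta_1}N)\big)=\exp\big(-(\rho(1)|\bs|^2/2)^\beta\big).
\]
The unbounded test function $\psi$ is allowed because it grows subquadratically and the empirical second moment is fixed. The limit is the characteristic function of $\sqrt{\rho(1)S}$ times an independent standard normal vector in $\R^r$. The rows of $\bB$ are independent given $\bV$, so $n\bB\bP\bB^\top\cond\rho(1)\bD_k^{1/2}\bW_k\bD_k^{1/2}$. We conclude by \eqref{block}.
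\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Step 1 proves (a), and Steps 2--4 prove (b).

\subsubsection*{Step 1: Kernels of growing dimension}
If $y=0$, the numbers $\bP_{jj}\in[0,1]$ have an average tending to $1=\zeta_0$, and the claim follows. Let $y>0$, fix $\eps\in(0,1)$, and apply Lemma \ref{lemL} with $\eta=\eps m/n$. By \eqref{trace}, $\tr\tR\ge n/\eps$. Hence $\tr\bR\le C_\alpha\eps n$ with probability tending to one. The matrix $\eta\tR-\bP$ is nonnegative definite with trace $\eta\tr\bR$. On this event we therefore have
\[
\frac1n\sum_j\Big|\frac{n\tR_{jj}}{\tr\tR}-\frac{n\bP_{jj}}m\Big|\le\frac{2\tr\bR}{\tr\tR}\le2C_\alpha\eps^2,
\qquad \Big|\hat y-\frac pn\Big|=\frac\eta n\tr\bR\le C_\alpha\eps^2 .
\]
Part (a) follows from Lemma \ref{lemL}(a) by letting $n\to\infty$ and then $\eps\to0$.

\subsubsection*{Step 2: Creating a Gaussian component}
From now on, $m\ge1$ is fixed. Let $z=x/a_n$, $e_n=n^{-1/4}$ and $\bar z=\E[z\mid|z|\le e_n]$. Regular variation gives
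\[
\PR(|z|>e_n/4)\le Cn^{-1/2},\qquad \PR(e_n/2<|z|\le e_n)\ge c/n .
\]
It follows that $\E[(z-\bar z)^2;|z|\le e_n]\ge cn^{-3/2}>\tau$. We can therefore choose an independent Bernoulli variable $\xi$ such that the event $\Omega=\{\xi=1,|z|\le e_n\}$ satisfies
\begin{equation}\label{match}
\E[z-\bar z;\Omega]=0,\qquad\E[(z-\bar z)^2;\Omega]=\tau .
\end{equation}
Let $z_0=\bar z$ on $\Omega$ and $z_0=z$ otherwise, and let $z_1=z_0+\sqrt\tau N$. By Taylor's formula, the characteristic functions of $z$ and $z_1$ differ from that of $z_0$ by at most $\tau s^2/2$. The laws of $z,z_0,z_1$ and their mixtures are thus admissible.

\subsubsection*{Step 3: The kernel in the presence of a Gaussian component}
Let $\bA\in\R^{p\times n}$ have i.i.d.\ entries distributed as $z_0$, and let $\mathbf Z$ be an independent standard Gaussian matrix. We prove (b) for $\bA+\sqrt\tau\mathbf Z$. Let $\nu$ be the probability measure on the unit sphere with density proportional to $\exp(-|\bA\bv|^2/(2\tau))$. By Lemma \ref{lemA}, the conditional law of $\bv$ given $\bA$ is proportional to $J\,d\nu$, where
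\begin{equation}\label{J}
|\bu^\top\bv|\le J(\bv)\le1
\end{equation}
for a unit vector $\bu$ depending on $\bA$.

Fix a bounded $1$-Lipschitz function $f$ and $\delta\in(0,1)$. The function $\Phi(\bv)=n\inv\sum_jf(\sqrt n v_j)$ is $1$-Lipschitz on $\R^n$. We have to show that, with probability tending to one, $\bv$ avoids
\[
E=\big\{\bv:|\bv|=1,\ |\Phi(\bv)-\E f(\sqrt{\zeta_1}N)|>\delta\big\}.
\]
Put
\[
\eps=\frac{\delta^2}{32},\qquad\eta=\frac{\kappa n\tau}{1-\eps},\qquad\bGa=\tau(\bA^\top\bA+\eta^2\bI)\inv .
\]
Since $\bA$ has a nontrivial kernel, $\lambda:=\|\bGa\|=\tau/\eta^2$ is a constant multiple of $\log^{-2}n$. Apply Lemma \ref{lemL}(a),(c) to $\bA$. In probability, $\tr\bGa\to1-\eps$, and the empirical distribution of $(n\bGa_{jj})$ converges to the law of $(1-\eps)\zeta_1$. With probability tending to one, $\|\bA\|\le n^C$ and hence $\bGa\succeq n^{-C}\bI$. We condition on $\bA$ and, by the subsequence criterion, treat these statements as deterministic.

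Let $\bg\sim\mathcal N(0,\bGa)$. Then $|\bg|^2=\lambda N^2+\Xi$, where $\Xi$ is independent of $N$, $\E\Xi\to1-\eps$ and $\operatorname{Var}\Xi\le2\lambda\tr\bGa\to0$. The density of $\lambda N^2$ is at least $2e^{-\eps/\lambda}$ on $(0,2\eps]$. Consequently, the density of $|\bg|$ at $1$ is at least $e^{-\eps/\lambda}$.

In polar coordinates $(t,\bv)$, the density of $\bg$ is proportional to
\[
t^{n-1}\exp\big(-t^2(|\bA\bv|^2+\eta^2)/(2\tau)\big).
\]
At $t=1$ this is proportional to the density of $\nu$. For $1-1/n\le t\le1$ it is at least $1/e$ times its value at $t=1$. Hence, for every Borel subset $E'$ of the sphere,
\begin{equation}\label{polar}
\nu(E')\le en\,e^{\eps/\lambda}\,\PR\big(\bg/|\bg|\in E',\ 1-1/n\le|\bg|\le1\big).
\end{equation}

We use \eqref{polar} twice. For $E'=\{|\bu^\top\bv|\le e^{-2\eps/\lambda}\}$, the probability on the right is at most $n^Ce^{-2\eps/\lambda}$. Thus $\nu(E')\le1/2$, and \eqref{J} gives $\int J\,d\nu\ge e^{-2\eps/\lambda}/2$. Next, $|\E\Phi(\bg)-\E f(\sqrt{\zeta_1}N)|\le\eps+o(1)$. For $E'=E$, Gaussian concentration therefore bounds the probability on the right by
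\[
\PR\big(|\Phi(\bg)-\E\Phi(\bg)|>\delta/2\big)\le2e^{-\delta^2/(8\lambda)}=2e^{-4\eps/\lambda}.
\]
Altogether, $\PR(\bv\in E\mid\bA)\le\nu(E)/\int J\,d\nu\le4en\,e^{-\eps/\lambda}\to0$.

\subsubsection*{Step 4: Removing the Gaussian component}
As in \cite{ky}, we interpolate by mixing the laws. Let $\bY^t$ have i.i.d.\ entries that are distributed as $z_1$ with probability $t$ and as $z$ otherwise. Put $\eta_0=n^{-1.01}$ and
\[
F(\bY)=\varphi\big(n\eta_0\tR(\eta_0)_{[2]}\big),
\]
where $\varphi$ is smooth with compact support. Let $f_{ij}(s)$ be the value of $F(\bY^t)$ when the $(i,j)$ entry is replaced by $s$. With $(z,z_0,z_1)$ independent of $\bY^t$,
\begin{equation}\label{interp}
\frac d{dt}\E F(\bY^t)=\sum_{i,j}\E[f_{ij}(z_1)-f_{ij}(z)] .
\end{equation}

Let $t\le1-n^{-3}$ and write $f=f_{ij}$. The law of the matrix with entry $z$ at $(i,j)$ has density at most $n^3$ with respect to the law of $\bY^t$. By Lemma \ref{lemH}(b), all entries of its resolvent $\mathcal G(\eta_0)$ are bounded by $n^{0.02}$ with overwhelming probability. By the resolvent identity, they stay below $2n^{0.02}$ when this entry is moved by at most $3e_n$.

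The matrix $\tR$ is a block of $\operatorname{Im}\mathcal G$, and the $l$th derivative of an entry of $\mathcal G$ is a sum of boundedly many products of $l+1$ entries. Hence, with overwhelming probability,
\begin{equation}\label{der}
|f''(s)|+|f'''(s)|\le Cn^{0.12}\qquad\text{whenever }|s-z|\le3e_n .
\end{equation}
The same bound holds at $s=\bar z$, because $f$ is independent of $z$ and $\PR(|z|\le e_n)\ge1/2$. Also, $|\sqrt\tau N|\le e_n$ with overwhelming probability. The exceptional events are negligible in the expectations below, since $\|\mathcal G\|\le1/\eta_0$ bounds the derivatives by a power of $n$.

Taylor expansion around $z_0$, together with \eqref{match} and \eqref{der}, gives
\begin{align*}
\E[f(z)-f(z_0)]&=\tfrac\tau2\,\E f''(\bar z)+O(\tau e_nn^{0.12}),\\
\E[f(z_1)-f(z_0)]&=\tfrac\tau2\,\E f''(z_0)+O(\tau^{3/2}n^{0.12}).
\end{align*}
Moreover, $\E|f''(z_0)-f''(\bar z)|\le Cn^{0.12}(e_n+\PR(|z|>e_n))$. Thus \eqref{interp} is $O(n^{-0.13}\log^2n)$, uniformly in $t\le1-n^{-3}$. The laws of $\bY^{1-n^{-3}}$ and $\bY^1$ are within $1/n$ in total variation. We obtain $\E F(\bY^1)-\E F(\bY^0)\to0$.

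For both $t=0$ and $t=1$, the matrix $n\eta_0\tR(\eta_0)-n\bP$ is nonnegative definite. Its trace is at most $n\eta_0^2\tr\bG=\oP(n)$ by Lemma \ref{lemH}(a). By exchangeability of the columns, its leading $2\times2$ block tends to zero in probability. Since $\E[n\bP_{jj}]=m$, the blocks $n\bP_{[2]}$ of the two ensembles are tight, and they are equivalent in the sense of $\simeq$.

Given $\bP$, the characteristic function of $\sqrt n(v_1,v_2)$ at $\bs\in\R^2$ is a bounded continuous function of $\bs^\top n\bP_{[2]}\bs$ that depends only on $m$. So $\sqrt n(v_1,v_2)$ has the same limit in both ensembles. The empirical distribution of an exchangeable vector converges in probability to a fixed law $\mu$ if and only if its first two coordinates converge in distribution to $\mu\otimes\mu$. Part (b) therefore follows from Step 3.
\end{proof}

\subsection{Auxiliary results}\label{aux}

In this subsection, $\bY$ has i.i.d.\ entries from an admissible law with characteristic function $\phi$. All estimates are uniform over such laws. Define
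\[
w(q)=n\,\E\big[1-\exp(-qx^2/a_n^2)\big],\qquad q\ge0 .
\]
This function is increasing and concave, with $w(0)=0$ and $w(1)=1$. In particular, $w(q)\ge\min(q,1)$. By Karamata's Tauberian theorem and Potter's bounds \citep{bgt}, $w(q)\to q^\beta$ locally uniformly, and
\begin{equation}\label{potter}
c\,t^{\beta/2}\le\frac{w(tq)}{w(q)}\le C\,t^{(1+\beta)/2},\qquad t\ge1,\quad0<tq\le a_n^2 .
\end{equation}
Under (A), the classical expansion of the characteristic function \citep[Section 2.6]{il} takes the form
\[
1-\E e^{\mathrm isx}=\big(\psi(\operatorname{sgn}s)+o(1)\big)\,\E[1-e^{-s^2x^2}],\qquad s\to0,
\]
where, for a real constant $b$,
\begin{equation}\label{psi}
\psi(s)=\frac{|s|^\alpha(1+\mathrm ib\operatorname{sgn}s)}{\E|\sqrt2N|^\alpha},\qquad\text{so that}\quad\E\psi(\sqrt{2q}\,N)=q^\beta .
\end{equation}
Fix $0<\gamma<\min(\beta/4,1/\alpha-1/2)$. Then $n^{1/2+\gamma}=o(a_n)$. By concavity and \eqref{potter}, $n\tau q=o(w(q))$ uniformly in $0<q\le n^{1+2\gamma}$. In view of \eqref{adm}, we conclude that $n(1-\phi)\to\psi$ locally uniformly, and that
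\begin{align}
n|1-\phi(s)|&\le Cw(s^2)+n\tau s^2,&& s\in\R,\label{up}\\
|\phi(s)|&\le\exp(-cw(s^2)/n),&&|s|\le n^{1/2+\gamma}.\label{low}
\end{align}

We measure the size of a nonnegative definite matrix $\bQ\in\R^{d\times d}$, $d\le n$, by
\[
\omega(\bQ)=\frac1n\sum_jw(\bQ_{jj}).
\]
This functional is monotone and subadditive, and $\omega(\bQ)\le w(\tr\bQ/n)$.

\begin{lemma}\label{lemQ}
Let $d\le n$. Let $\bb\in\R^d$ and $\bB\in\R^{k\times d}$ have i.i.d.\ admissible entries, and let $\bQ\succeq0$ be nonrandom with $\|\bQ\|\le n$.
\begin{itemize}
\item[\rm(a)] For fixed $K$, we have $\E e^{\mathrm i\bb^\top\bs}-\exp(-n\inv\sum_j\psi(s_j))\to0$ uniformly in $|\bs|^2\le Kn$.
\item[\rm(b)] For $t\ge1$, we have $\PR(\bb^\top\bQ\bb>t)\le Ct^{-\beta/2}\omega(\bQ)$.
\item[\rm(c)] For $\eps,D>0$ there are $L,C$ such that $\omega(\bQ)\ge\eps$ and $\|\bQ\|\le n/L$ imply $\PR(\bb^\top\bQ\bb\le1/t)\le Ct^{-D}$ for $1\le t\le n$.
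\item[\rm(d)] If $\tr\bQ=O(n)$, $\|\bQ\|=o(n)$ and $n\inv\sum_j\bQ_{jj}^\beta\to h^\beta$, then $\bB\bQ\bB^\top\cond h\bD_k$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) By \eqref{potter} and \eqref{up}, $n|1-\phi(s_j)|\le C(1+|s_j|^{1+\beta})$, where $1+\beta<2$. Thus $\max_j|1-\phi(s_j)|\to0$ and $\sum_j|1-\phi(s_j)|\le C$. Truncating $|s_j|$ at a large constant shows that $\sum_j|1-\phi(s_j)-\psi(s_j)/n|\to0$. The claim follows by taking logarithms.

For the other parts we use, as in \cite{bg13}, the identity
\begin{equation}\label{lap}
\E e^{-t\bb^\top\bQ\bb}=\E\prod_j\phi(\sqrt{2t}\,g_j),\qquad\bg\sim\mathcal N(0,\bQ).
\end{equation}

(b) By \eqref{lap}, \eqref{up} and Jensen's inequality,
\[
(1-e\inv)\,\PR(\bb^\top\bQ\bb>t)\le\sum_j\E|1-\phi(\sqrt{2/t}\,g_j)|\le C\omega(\bQ/t).
\]
Now apply \eqref{potter}.

(c) Fix an integer $r\ge4D/\gamma$. Let $\pi$ be the probability measure on the indices with weights proportional to $w(\bQ_{jj})$. For a set $I$ of at most $r$ indices, let $\bQ^I$ be the conditional covariance matrix of $\bg$ given $(g_i)_{i\in I}$, and let
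\[
H_I=\{j:\bQ^I_{jj}<\bQ_{jj}/2\}.
\]
The matrix $\bQ-\bQ^I$ lies between $0$ and $\bQ$ and has rank at most $r$. Hence $\sum_{j\in H_I}\bQ_{jj}\le2r\|\bQ\|$. By concavity, $\pi(H_I)\le w(2r/L)/\eps$, which is at most $1/4$ if $L$ is large.

For $\delta>0$, let $Z=\{j:g_j^2\le\delta^2\bQ_{jj}\}$. Sample $j_1,\dots,j_r$ independently from $\pi$, and consider the event
\[
\big\{j_a\in Z\setminus H_{\{j_1,\dots,j_{a-1}\}}\text{ for all }a\le r\big\}.
\]
Given the indices, successive conditioning on $g_{j_1},g_{j_2},\dots$ bounds its probability by $(2\delta)^r$. Given $\bg$ with $\pi(Z)\ge1/2$, its probability is at least $4^{-r}$. Therefore
\[
\PR(\pi(Z)\ge1/2)\le(8\delta)^r .
\]

Let $1\le t\le n^\gamma/2$ and $\delta=t^{-1/4}$. With overwhelming probability, $\sqrt{2t}\max_j|g_j|\le n^{1/2+\gamma}$. If this holds and $\pi(Z)<1/2$, then \eqref{low} and \eqref{potter} give
\[
\prod_j|\phi(\sqrt{2t}\,g_j)|\le\exp\Big(-\frac cn\sum_{j\notin Z}w(\sqrt t\,\bQ_{jj})\Big)\le\exp(-c\eps t^{\beta/4}).
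\]
By \eqref{lap}, $\PR(\bb^\top\bQ\bb\le1/t)\le e\,\E e^{-t\bb^\top\bQ\bb}\le Ct^{-r/4}$. For $n^\gamma/2<t\le n$, monotonicity gives the bound $Cn^{-\gamma r/4}\le Ct^{-D}$.

(d) Since $|\bg|^2=\OP(n)$, part (a) and \eqref{lap} yield
\[
\E e^{-t\bb^\top\bQ\bb}=\E\exp\Big(-\frac1n\sum_j\psi(\sqrt{2t}\,g_j)\Big)+o(1).
\]
By \eqref{psi}, the mean of the average in the exponent tends to $(th)^\beta$. For every $\eps>0$ there is a Lipschitz function $f$ with $|\psi(\sqrt{2t}s)-f(s)|\le\eps(1+s^2)$. The Gaussian Poincar\'e inequality bounds the variance of $n\inv\sum_jf(g_j)$ by $C\|\bQ\|/n\to0$. The average thus converges in probability, and $\bb^\top\bQ\bb\cond hS$.

The diagonal entries of $\bB\bQ\bB^\top$ are independent. For two different rows, $(\bb_1^\top\bQ\bb_2)^2$ is a quadratic form in $\bb_1$ whose matrix has trace $|\bQ\bb_2|^2\le\|\bQ\|\,\bb_2^\top\bQ\bb_2=\oP(n)$. By (b), it tends to zero in probability.
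\end{proof}

The next lemma is the central estimate. It only requires $n\eta$ to exceed a large constant.

\begin{lemma}\label{lemP}
Fix $\delta\in(0,1]$, $\Lambda>0$ and $D\ge1$. There are $\eps,L,C>0$ with the following property. If $\delta n\le p\le n$, $\eta\le1$, $m\le\Lambda n\eta$ and $1\le K\le n\eta/L$, then the event
\[
\mathcal E=\big\{\tr\tR\le Kn,\ \omega(K\bR)\ge\eps,\ \omega(K\tR)\ge\eps\big\}
\]
satisfies $\PR(\mathcal E^c)\le CK^{-D}$ and $\E[\bR_{ii}^D+\tR_{jj}^D;\mathcal E]\le CK^D$ for all $i,j$.
\end{lemma}

\begin{proof}
Let $\ell=\lfloor\delta n\eta/4\rfloor$. We first show that, for a suitable $\eps\in(0,1)$,
\begin{equation}\label{notboth}
\PR\big(\omega(\tR/K)\le1,\ \omega(K\bR)<\eps\big)\le2^{-\ell}.
\end{equation}
Let $I=\{1,\dots,\ell\}$. By \eqref{schur}, $\omega(\tR/K)\le1$ implies $\omega(\tR^{(I)}/K)\le2$. Condition on the rows outside $I$, and suppose that the latter inequality holds. By Lemma \ref{lemQ}(b), there is a constant $t_0$ such that each of the independent events $\{\bb_i^\top\tR^{(I)}\bb_i>t_0K\}$, $i\in I$, has probability at most $1/8$.

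Call $i$ \emph{small} if $K\bR_{ii}<1/(1+t_0)$. For a small $i\in I$, \eqref{schur} gives $\bb_i^\top\tR^{(I)}\bb_i\ge\bb_i^\top\tR^{(i)}\bb_i>t_0K$. Thus
\[
\PR\big(\omega(\tR/K)\le1,\text{ all }i\in I\text{ are small}\big)\le8^{-\ell}.
\]
Take $\eps=\delta/(2+2t_0)$. On the event in \eqref{notboth}, more than $p/2$ indices are small. This event is invariant under permutations of the rows, and $\ell\le p/4$. Given the event, all $i\in I$ are therefore small with probability at least $4^{-\ell}$. This proves \eqref{notboth}.

Next, apply Lemma \ref{lemQ}(c), with exponent $D+1$, to $\bQ=K\tR^{(i)}$. We have $\|\bQ\|\le n/L$, $\omega(\bQ)\ge\omega(K\tR)$ and $\bR_{ii}/K\le\min(n,1/\bb_i^\top\bQ\bb_i)$. Integrating the tail bound gives
\begin{equation}\label{mom}
\E\big[\bR_{ii}^D;\ \omega(K\tR)\ge\eps\big]\le CK^D .
\end{equation}
Using columns instead of rows, we see that \eqref{notboth} and \eqref{mom} also hold with $\bR$ and $\tR$ interchanged. This proves the moment bound on $\mathcal E$.

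By \eqref{notboth} with $K=1$, at least one of $\omega(\tR)$ and $\omega(\bR)$ is at least $\eps$, outside an event of probability $2^{-\ell}$. In either case, \eqref{mom} with $K=1$ bounds the $D$th moment of the normalized trace of the other matrix. By \eqref{trace}, $\tr\bR\le\tr\tR\le\tr\bR+\Lambda n$. Hence
\[
\PR(\tr\tR>Kn)\le2^{-\ell}+CK^{-D}.
\]
If $\tr\tR\le Kn$, then $\omega(\bR/K)\le1$ and $\omega(\tR/K)\le1$. Two more applications of \eqref{notboth} give $\PR(\mathcal E^c)\le3\cdot2^{-\ell}+CK^{-D}\le CK^{-D}$.
\end{proof}

\begin{lemma}\label{lemL}
Suppose that $\liminf p/n>0$, $\eta\le1$, $n\eta\to\infty$ and $m=O(n\eta)$. Put $\hat y=1-\eta\tr\tR/n\in[0,1]$.
\begin{itemize}
\item[\rm(a)] The bounded Lipschitz distance between the empirical distribution of $(n\tR_{jj}/\tr\tR)_{j\le n}$ and the law of $\zeta_y$ at $y=\hat y$ tends to zero in probability.
\item[\rm(b)] With probability tending to one, $\tr\bR\cdot\tr\tR\le C_\alpha n^2$, where $C_\alpha$ depends only on $\alpha$.
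\item[\rm(c)] If $m$ is bounded and $\eta\to0$, then $\tr\tR/n\conp\kappa$.
\end{itemize}
\end{lemma}

\begin{proof}
Define $h^\beta=n\inv\sum_i\bR_{ii}^\beta$ and $\tilde h^\beta=n\inv\sum_j\tR_{jj}^\beta$. Apply Lemma \ref{lemP} with $D=2$ and an arbitrarily large fixed $K$. On $\mathcal E$, the convergence of $w$ and \eqref{potter} give $\omega(K\bR)=(Kh)^\beta+o(1)$, and likewise for $\tR$. Hence
\begin{equation}\label{tight}
h,\quad\tilde h,\quad\frac1h,\quad\frac1{\tilde h},\quad\frac1n\sum_i\bR_{ii}^2,\quad\frac1n\sum_j\tR_{jj}^2\qquad\text{are all }\OP(1).
\end{equation}
Removing two rows changes $\tilde h^\beta$ by at most $(2/(n\eta))^\beta\to0$. By \eqref{schur} and Lemma \ref{lemQ}(d), applied conditionally on the other rows,
\[
(\bR_{11},\bR_{22},\tilde h)\simeq\big((\eta+\tilde hS_1)\inv,(\eta+\tilde hS_2)\inv,\tilde h\big),
\]
where $S_1,S_2$ are independent of $\tilde h$. The variable $\tilde h$ is a symmetric function of the rows. Computing second moments by exchangeability, and repeating the argument for columns, we obtain for bounded continuous $f$
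\begin{equation}\label{emp}
\begin{split}
\frac1p\sum_if(\bR_{ii})&=\E_Sf\big((\eta+\tilde hS)\inv\big)+\oP(1),\\
\frac1n\sum_jf(\tR_{jj})&=\E_Sf\big((\eta+hS)\inv\big)+\oP(1).
\end{split}
\end{equation}
Here $\E_S$ integrates over $S$ only. By \eqref{tight} and $\E S^{-2}<\infty$, these relations extend to $f(q)=q$ and $f(q)=q^\beta$.

After normalization to mean one, $(\eta+hS)\inv$ becomes the variable \eqref{zeta} with $\theta=h/(\eta+h)$. The corresponding parameter is $y=1-\eta\E_S(\eta+hS)\inv=\hat y+\oP(1)$. This proves (a), and it also gives $\tilde h=\rho(\hat y)\tr\tR/n+\oP(1)$. Since $\tr\bR/n\le\E S\inv/\tilde h+\oP(1)$, part (b) holds with $C_\alpha=1+\E S\inv/\min\rho$.

In the situation of (c), \eqref{emp} gives, up to $\oP(1)$,
\[
\tr\bR/n=\E S\inv/\tilde h,\qquad\tr\tR/n=\E S\inv/h,\qquad(h\tilde h)^\beta=\E S^{-\beta}.
\]
By \eqref{trace}, $h-\tilde h\conp0$. Hence $h\conp\Gamma(1+\beta)^{-1/\alpha}$, and (c) follows.
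\end{proof}

Finally, we need two bounds for almost square matrices. Let
\[
\mathcal G(\eta)=\left(\begin{pmatrix}0&\bY\\\bY^\top&0\end{pmatrix}-\mathrm i\eta\bI\right)\inv,\qquad\text{so that}\quad\operatorname{Im}\mathcal G=\eta\,\mathcal G\mathcal G^*=\begin{pmatrix}\bR&0\\0&\tR\end{pmatrix}.
\]

\begin{lemma}\label{lemH}
Let $m\ge0$ be fixed.
\begin{itemize}
\item[\rm(a)] The matrix $\bG$ exists with probability tending to one, and $n\inv\sum_i(\bG_{ii}/n)^2=\OP(1)$.
\item[\rm(b)] For $\eta_0=n^{-1.01}$, we have $\max_{a,b}|\mathcal G_{ab}(\eta_0)|\le n^{0.02}$ with overwhelming probability.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Apply Lemma \ref{lemP} with $D=2$, a large fixed $K$ and $\eta=LK/n$. By monotonicity of $\eta\bR$ and $\eta\tR$,
\begin{equation}\label{micro}
V:=\frac1n\sum_i\bR_{ii}(1/n)^2+\frac1n\sum_j\tR_{jj}(1/n)^2=\OP(1).
\end{equation}
Let $\bu$ be a unit eigenvector of $\bY\bY^\top$ or $\bY^\top\bY$ with eigenvalue at most $n^{-2}$. Then $nu_i^2/2$ is bounded by the corresponding diagonal entry in \eqref{micro}, so $n\sum_iu_i^4\le4V$. By the Cauchy--Schwarz inequality,
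\begin{equation}\label{spread}
\#\{i:u_i^2\ge1/(2n)\}\ge n/(16V).
\end{equation}

We now use the distance argument of \cite{rv}. Let $d_i$ be the distance of $\bb_i$ from the span of the other rows. Choose a unit vector $\bv\in\ker\bY^{(1)}$, independently of $\bb_1$. It satisfies \eqref{spread} with $V^{(1)}=\OP(1)$ in place of $V$, and $d_1\ge|\bb_1^\top\bv|$. For fixed $t$, \eqref{lap} and Lemma \ref{lemQ}(a) give
\[
\E e^{-tnd_1^2}\le\E\exp\big(-ct^\beta|N|^\alpha/V^{(1)}\big)+o(1).
\]
The right-hand side is small for large $t$. Thus, for any $\eps_n\to0$, we have $\PR(\sqrt nd_1\le2\eps_n)\to0$, and only $\oP(n)$ rows satisfy $\sqrt nd_i\le2\eps_n$.

Let $s$ be the least singular value of $\bY$, with left singular vector $\bu$. Then $|u_i|d_i\le s$ for all $i$. If $s\le\eps_n/n$, \eqref{spread} produces at least $n/(16V)$ rows with $\sqrt nd_i\le2\eps_n$. Hence $\PR(s\le\eps_n/n)\to0$, that is, $(ns)\inv=\OP(1)$. The claim follows from \eqref{micro} and $\bG\preceq(1+(ns)^{-2})\,n\bR(1/n)$.

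(b) Use Lemma \ref{lemP} with $K=n^{0.001}$ and arbitrarily large $D$. With overwhelming probability, all diagonal entries of $\bR$ and $\tR$ are at most $n^{0.002}$ for all dyadic $\eta\in[n^{-0.998},1]$. By monotonicity, they are then at most $2n^{0.014}$ for all $\eta\in[\eta_0,1]$. The Cauchy--Schwarz inequality gives $|\partial_\eta\mathcal G_{ab}|=|(\mathcal G^2)_{ab}|\le2n^{0.014}/\eta$. Integrate from $\eta_0$ to $1$ and use $\|\mathcal G(1)\|\le1$.
\end{proof}

\section{Proofs of Corollary \ref{cor} and Theorem \ref{thm3}}\label{sec4}

We return to $\bY=\bX_n/a_n$. Let $\bW\sim\mathcal W_p(n)$ be independent of $\bD_p$, and put
\[
\bM^G=(m+1)\bW\inv,\qquad\bM'=\bD_p^{-1/2}\bM^G\bD_p^{-1/2}.
\]
The inverse of $(\bW\inv)_{[L]}$ has the law $\mathcal W_L(m+L)$ \citep[Theorem 3.2.11]{muirhead}. Theorem \ref{thm1} therefore states that
\begin{equation}\label{blocks}
\bM_{[L]}\simeq\bM'_{[L]}\qquad\text{for every fixed }L\le p .
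\end{equation}

\begin{proof}[Proof of Corollary \ref{cor}]
Write $\bM$ as the Gram matrix of vectors $\mathbf w_1,\dots,\mathbf w_p$, and let $I$ be a uniformly chosen set of $L$ indices. Averaging over $I$ gives
\[
\E_I\Big\|\frac1L\sum_{i\in I}\mathbf w_i\mathbf w_i^\top-\frac1p\sum_{i=1}^p\mathbf w_i\mathbf w_i^\top\Big\|_F^2\le\frac1{Lp}\sum_i\bM_{ii}^2 .
\]
The two matrices have the same nonzero eigenvalues as $\bM_{II}/L$ and $\bM/p$. By exchangeability, Weyl's inequality and Lemma \ref{lemM}, the $l$ largest eigenvalues of $\bM/p$ and $\bM_{[L]}/L$ differ by $\OP(L^{-1/2})$, uniformly in $L$.

Repeat this computation for $\bM^G$, inserting the factor $S_i\inv$ in each sampled term and averaging over the $S_i$ as well. Since $\E S^{-2}<\infty$, the $l$ largest eigenvalues of $\E[S\inv]\bM^G/p$ and $\bM'_{[L]}/L$ also differ by $\OP(L^{-1/2})$.

The vector $(\sqrt n\,s_i^G)_{i\le l}$ converges in distribution to a limit with positive coordinates \citep{rr}. Use \eqref{blocks}, and let $n\to\infty$ and then $L\to\infty$. It follows that
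\[
\Big(\frac{\rho(1)a_n^2}{n^2s_i^2}\Big)_{i\le l}\qquad\text{and}\qquad\Big(\frac{\E S\inv}{n(s_i^G)^2}\Big)_{i\le l}
\]
have the same limit. Since $\E S\inv/\rho(1)=\kappa^2$, this is the first assertion. The explicit law for $p=n$ is the Gaussian limit of \cite{edelman}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
For bounded $p$, the claim follows from \eqref{blocks}. Passing to subsequences, we may thus assume that $p\to\infty$. Since $x$ is symmetric, the laws of $\bM$ and $\bM'$ are invariant under conjugation by signed permutation matrices. The average of $\tr\bU^\top\bM\bU$ over this group is $k\tr\bM/p$. By Lemma \ref{lemM}, $\bU^\top\bM\bU$ and $\bU^\top\bM'\bU$ are tight.

It remains to compare their Laplace transforms. Absorbing the square root of the argument into $\bU$, it suffices to prove
\begin{equation}\label{goal}
\E e^{-\tr(\bU^\top\bM\bU)/2}-\E e^{-\tr(\bU^\top\bM'\bU)/2}\to0
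\end{equation}
for all $\bU\in\R^{p\times k}$ of bounded Frobenius norm. We may order the rows $\bu_i$ of $\bU$ by decreasing length. Then $\sum_{i>L}|\bu_i|^4\le C/L$.

Given $\bM$, take a $p\times k$ matrix with independent $\mathcal N(0,\bM)$ columns, and denote its rows by $\bg_i$. These rows are exchangeable and invariant under sign changes, so
\[
\E e^{-\tr(\bU^\top\bM\bU)/2}=\E\prod_{i=1}^p\cos(\bu_i^\top\bg_i).
\]
By Lemma \ref{lemM}, $p\inv\sum_i|\bg_i|^4=\OP(1)$. Since $|\cos t-e^{-t^2/2}|\le t^4$, exchangeability gives
\[
\prod_{i>L}\cos(\bu_i^\top\bg_i)=\exp\Big(-\frac12\sum_{i>L}(\bu_i^\top\bg_i)^2\Big)+\OP(L\inv).
\]
For real numbers $c_i,d_i$ and a uniform permutation $\sigma$, the variance of $\sum_ic_id_{\sigma(i)}$ is at most $(p-1)\inv\sum_ic_i^2\sum_id_i^2$. We apply this twice to the entries of $\bg_i\bg_i^\top$. With $\mathbf\Theta=\sum_{i>L}\bu_i\bu_i^\top$, we get
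\[
\sum_{i>L}(\bu_i^\top\bg_i)^2=\frac1p\sum_{i=1}^p\bg_i^\top\mathbf\Theta\bg_i+\OP(L^{-1/2})=\frac1L\sum_{i\le L}\bg_i^\top\mathbf\Theta\bg_i+\OP(L^{-1/2}).
\]
Up to an error that vanishes as $n\to\infty$ and then $L\to\infty$, the first expectation in \eqref{goal} thus equals
\[
\E\Big[\prod_{i\le L}\cos(\bu_i^\top\bg_i)\,\exp\Big(-\frac1{2L}\sum_{i\le L}\bg_i^\top\mathbf\Theta\bg_i\Big)\Big].
\]
This is the expectation of a bounded continuous function of $\bM_{[L]}$ and of the parameters $\bu_1,\dots,\bu_L,\mathbf\Theta$, which lie in a compact set. The same approximation holds for $\bM'$. Now \eqref{goal} follows from \eqref{blocks}. The formula for $k=1$ follows from the orthogonal invariance of $\bW$.
\end{proof}

\subsection{Auxiliary results}

\begin{lemma}\label{lemM}
Under {\rm(A)}, for every sequence $1\le p\le n$, we have $p\inv\sum_i\bM_{ii}^2=\OP(1)$. The same holds for $\bM^G$ and $\bM'$.
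\end{lemma}

\begin{proof}
For constant $m$, the statement about $\bM$ is Lemma \ref{lemH}(a). We may therefore assume that $m\to\infty$ and that $p/n$ converges. Let $\bP$ and $\bP^{(i)}$ project onto $\ker\bY$ and $\ker\bY^{(i)}$. Then $\bM_{ii}\le1/\bb_i^\top\bQ_i\bb_i$, where
\[
\bQ_i=\frac{n\bP^{(i)}}{m+1}\succeq\frac{n\bP}{m+1},\qquad\|\bQ_i\|=o(n).
\]
By Theorem \ref{thm2}(a), there is an $\eps>0$ such that $\mathcal F=\{\omega(n\bP/(m+1))\ge\eps\}$ has probability tending to one. Lemma \ref{lemQ}(c) with $D=3$ gives
\[
\E[\min(\bM_{ii},n)^2;\mathcal F]\le C,\qquad\PR\big(\max_i\bM_{ii}>n,\ \mathcal F\big)\le Cn^{-2},
\]
which proves the claim.

Put $t=\tr\bM^G/p$. By orthogonal invariance, $\bM^G_{ii}$ has mean $t$ and second moment at most $3t^2$, conditionally on the eigenvalues. By the Paley--Zygmund inequality, $\bM^G_{11}\ge t/2$ with conditional probability at least $1/12$. The variables $\bM^G_{11}\sim(m+1)/\chi^2_{m+1}$ are tight, so $t=\OP(1)$. This gives the assertion for $\bM^G$, and the one for $\bM'$ follows from $\E S^{-2}<\infty$.
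\end{proof}

\section{Conclusions}\label{sec5}

Under condition (A), we have determined the asymptotic law of the entries of the sample precision matrix for all dimensions $p\le n$, provided that $\bS$ is diagonal or the data are symmetrically distributed. The heavy tails enter through the scale $\rho(p/n)a_n^2$ and through one stable variable for each coordinate. The remaining randomness is that of an inverse Wishart matrix.

Several questions are left open. Theorem \ref{thm3} relies on invariance under sign changes, and we do not know whether it holds for skewed data and general $\bS$. Asymmetric laws with $\alpha=1$ are not covered, and we have not obtained rates of convergence. Finally, in the situation of Remark \ref{rem2} the limit is deterministic. Finding the fluctuations around it would be the next step towards inference on partial correlations without a finite variance.

\appendix
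\section{Details on the kernel of a non-centered Gaussian matrix}

Explicit densities for eigenvectors of matrices with a Gaussian component were used by \cite{mo} and \cite{dyyy} in the complex non-Hermitian setting. The formula below is of the same type. For our purposes its determinantal factor need not be evaluated, because it is a seminorm.

\begin{lemma}\label{lemA}
Let $1\le p<n$, let $\bA\in\R^{p\times n}$ be nonrandom, and let $\bY=\bA+\sqrt\tau\mathbf Z$ with a standard Gaussian matrix $\mathbf Z$. A uniformly distributed unit vector in $\ker\bY$ has a density on the sphere proportional to
\[
\exp\big(-|\bA\bv|^2/(2\tau)\big)\,J(\bv),
\]
where $|\bu^\top\bv|\le J(\bv)\le1$ for some unit vector $\bu$.
\end{lemma}

\begin{proof}
The linear Blaschke--Petkantschin formula \citep[Theorem 7.2.1]{sw} states that, for $p\le d$ and measurable $f\ge0$,
\[
\int_{\R^{p\times d}}f(\bY)\,d\bY=c_{d,p}\int\!\!\int_{\mathcal L^p}f(\bY)\det(\bY\bY^\top)^{(d-p)/2}\,d\bY\,d\mathcal L .
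\]
Here $d\mathcal L$ is the uniform distribution on $p$-dimensional subspaces of $\R^d$, and $\mathcal L^p$ is the space of matrices with rows in $\mathcal L$.

Apply this formula in $\R^n$ and in each hyperplane $\bv^\perp$. The invariant distribution of a pair $(\mathcal L,\bv)$ with $\bv\perp\mathcal L$ is the same whichever member is drawn first. The two exponents of the determinant differ by $1/2$. The kernel vector therefore has a density proportional to
\[
\int_{\{\bY\bv=0\}}\det(\bY\bY^\top)^{1/2}\exp\big(-\|\bY-\bA\|_F^2/(2\tau)\big)\,d\bY .
\]
If $\bY\bv=0$, then $\|\bY-\bA\|_F^2=|\bA\bv|^2+\|\bY-\bA(\bI-\bv\bv^\top)\|_F^2$. The integral is thus a constant multiple of $\exp(-|\bA\bv|^2/(2\tau))$ times
\[
\E\det\big(\bY(\bI-\bv\bv^\top)\bY^\top\big)^{1/2}=\E\big[\det(\bY\bY^\top)^{1/2}\,|\bP\bv|\big].
\]
Here $\bY=\bA+\sqrt\tau\mathbf Z$ again, $\bP$ projects onto its kernel, and we used the matrix determinant lemma.

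The right-hand side defines a nonzero seminorm on $\R^n$. Let $J$ be this seminorm divided by its maximum on the sphere, and let $\bu$ be a maximizer. By the Hahn--Banach theorem, there is a linear functional that equals $1$ at $\bu$ and is bounded in modulus by $J\le|\cdot|$. This functional must be $\bv\mapsto\bu^\top\bv$.
\end{proof}

\end{document}
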